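# Mean Aggregation Meets Reversibility: Compact Domains for Attributed Graphs of Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-DIDM mover distance is an optimal transport pseudometric adapted to message passing neural networks (MPNNs) that average over neighborhoods. It is known to make the attributed graphons with degrees at least $\alpha>0$ into a compact space, and the sparse regime was left open. We find the exact range of this compactness theorem and determine the compact spaces that replace it outside that range. At each depth $L$ we prove four results. (1) A class of graphon-signals defined by a closed condition on the degree law is compact if and only if the permitted laws are tight in $(0,1]$. (2) The completion of the finite undirected attributed graphs is the space of all attributed Markov chains, reversible or not. (3) The graphs whose average degree is at most $R$ times their minimum degree have an explicit completion. For $L\ge2$, its Hausdorff distance from the full completion is of order $R^{-1/(L-1)}$, and we find the exact leading constant. (4) For every nonnegative function $\varphi$, a variational formula gives the completion of the graphs with a prescribed bound on the average of $\varphi(\deg)$. This covers bounded average degree with arbitrary hubs, and it exhibits a transition at the first degree moment. Mean-aggregation MPNNs are Lipschitz, separating and universal on all these spaces.

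## Table of Contents

1. Introduction and motivation.
2. Related work: transport metrics, sparse graph limits, belief hierarchies.
3. Preliminaries: attributed chains and the mean-DIDM mover distance.
4. Coherent mean-IDMs and reversible measures: state spaces and two comparison lemmas.
5. Compactness of graphon domains: the necessary and sufficient degree condition.
6. Completion of finite graphs: wiring and layering constructions.
7. Bounded degree ratio: the sharp approximation rate.
8. The sparse regime: arbitrary degree budgets.
9. Separation and universal approximation: transfer from undirected to directed inputs.
10. Discussion and limitations.

## 1 Introduction and motivation

A mean-aggregation MPNN uses a graph in two ways. Its layers average along the simple random walk, and its readout averages over a uniformly chosen node. The walk is reversible for the degree-biased measure, which can be very far from the uniform one. A vanishing fraction of the nodes, invisible to the readout, may therefore supply almost all the messages. Any limit theory for these networks has to account for such hubs.

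The paper [1] excludes hubs by requiring $\deg_W\ge\alpha$. It assigns to each graphon-signal a distribution of mean iterated degree measures (a mean-DIDM) and compares these by a Wasserstein distance $\delta_L^{\mathrm{mean}}$. Its main theorem says that the resulting domain is compact, and that mean-MPNNs are Lipschitz, separating and universal on it. The degree floor rules out sparse graph sequences, and even graphons as simple as $W(x,y)=xy$.

Total boundedness holds without the floor, because all mean-DIDMs lie in one compact ambient space. That observation does not say which points of the ambient space are limits of graphs, whether those limits are graphons, or how they depend on sparsity. We answer these questions.

Our first result replaces the degree floor by the weakest possible condition on degree laws. A class of graphon-signals defined by a closed set of degree laws is compact exactly when
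$$\sup_W\ \lambda\{x:\deg_W(x)\le t\}\longrightarrow0\qquad(t\downarrow0),$$
where the supremum runs over the class (Theorem 5.2). When this fails, some sequence in the class converges to a point that no graphon-signal represents.

Our second result identifies the missing points. The completion of all finite undirected graphs is the set of mean-DIDMs of all attributed Markov chains, with arbitrary kernel and arbitrary initial law (Theorem 6.3). Undirectedness thus imposes no constraint in the limit. A constraint returns when the ratio of average to minimum degree is at most $R$. The limits are then exactly the mean-DIDMs dominated by a reversible measure of mass at most $R$. For $L\ge2$ and attributes in a ball of radius $r$, the Hausdorff distance between the two completions is
$$(2r\kappa_L+o(1))\,R^{-1/(L-1)}\qquad(R\to\infty),$$
where
$$\kappa_L=(L-1)\,(2c_1\cdots c_{L-1})^{1/(L-1)},\qquad c_i=\sum_{k=i+1}^{L}\binom Lk \tag{1}$$
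(Theorem 7.1). Neither the exponent nor the constant depends on the attribute dimension.

Our last result treats the sparse regime. For any $\varphi:\mathbb N\to[0,\infty]$, we compute the least limiting average of $\varphi(\deg)$ with which finite graphs can approach a given mean-DIDM (Theorem 8.1). For $\varphi(k)=k^s$ there are three regimes. If $s>1$, hubs contribute nothing to the limit. If $s=1$, they survive as an additional measure that restores reversibility. If $s<1$, reversibility disappears and only an integrality condition remains.

## 2 Related work

Iterated degree measures were introduced by Grebík and Rocha [2]. Böker et al. [3] and Rauchwerger, Jegelka and Levie [4] used them to obtain compactness, separation and universality for normalized-sum aggregation on dense graphs. The paper [1] adapts this program to mean aggregation. Our proof of sufficiency in Theorem 5.2 follows the idea in [2] of recovering a graphon as a Radon–Nikodym derivative on the state space. It does not use the argument of [1], which asserts $L^1$ convergence of the normalized rows under cut convergence; that step fails for $G(n,1/2)$.

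Chen et al. [5] define a closely related Weisfeiler–Lehman distance for finite Markov chains started from stationarity, and prove universality on any compact subset. Lemma 4.3 below is a version of their description by Markovian couplings [6]. Wittig et al. [7] obtain finite covering numbers for mean aggregation from an embedding into a compact IDM space. Our concern is the closure of the image of such an embedding.

Amran, Gilat and Levie [8] place sparse and dense graphs in one compact space of bounded fiber operators, building on the graphops of Backhausz and Szegedy [9]. These operators are self-adjoint for the measure used in the readout. This covers sum, normalized-sum and symmetrically normalized aggregation. Mean aggregation with uniform readout is in general not self-adjoint, and our results describe what this failure allows. A symmetry condition on hierarchies of measures, similar to our reversibility, appears in [2] and in the work of Frenkel [10].

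Our constructions have several ancestors. Matching colored half-edges is the method used to realize unimodular trees by finite graphs [11, 12], and the special case of Theorem 8.1 with bounded maximum degree is in essence a consequence of that theory. Choosing a graphon with given degrees by convex optimization is familiar from [13]. Coherent hierarchies of probability measures go back to Mertens and Zamir [14]. Lipman [15] showed that, in finite models, a common prior imposes no finite-order restriction on beliefs beyond that of a common support. The first assertion of Theorem 6.3 is an analogue of his theorem for graphs. The layering in its proof uses the classical idea of driving reversible dynamics forward by a bias [16].

## 3 Preliminaries

Fix $d,L\ge1$ and $r>0$. Let $B_r^d$ be the closed Euclidean ball of radius $r$, and fix a vector $\mathbf a$ with $\|\mathbf a\|=r$. We write $\mathbb N=\{1,2,\dots\}$ and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ for its one-point compactification. Measures are nonnegative and Borel, and $\|m\|$ denotes total mass.

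On a compact metric space $K$, the measures of mass at most $R$ form a weakly compact set, and inequalities between measures pass to weak limits. The Wasserstein distance $W_1$ metrizes weak convergence on the set $\mathcal P(K)$ of probability measures.

As in [1], put $H_0=B_r^d$ with its Euclidean metric $d_0$, and
$$H_{t+1}=H_t\times\mathcal P(H_t),\qquad d_{t+1}\big((y,\mu),(y',\mu')\big)=d_t(y,y')+W_1(\mu,\mu';d_t).$$
These spaces are compact. For $z\in H_{t+1}$ we write $z=(pz,\mu_z)$. The projection $p$ and its pushforward $p_\#$ are $1$-Lipschitz. The attribute of $z\in H_t$ is $\mathrm{at}(z)=p^tz\in B_r^d$.

An *attributed chain* $\mathbf X=(X,\lambda,P,f)$ consists of a standard Borel probability space $(X,\lambda)$, a Markov kernel $P$ on $X$, and a Borel map $f:X\to B_r^d$. The law $\lambda$ need not be stationary. The mean-IDMs and the mean-DIDM of $\mathbf X$ are
$$\gamma_0=f,\qquad\gamma_{t+1}(x)=\big(\gamma_t(x),\,(\gamma_t)_\#P(x,\cdot)\big),\qquad\Gamma(\mathbf X)=(\gamma_L)_\#\lambda .$$
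The mean-DIDM mover distance is $\delta_L^{\mathrm{mean}}(\mathbf X,\mathbf X')=W_1(\Gamma(\mathbf X),\Gamma(\mathbf X');d_L)$.

A *graph* is a finite, simple, undirected, attributed graph without isolated nodes. It is a chain with $\lambda$ uniform and $P$ the simple random walk.

A *graphon-signal* $(W,f)$ has a symmetric measurable kernel $W:X^2\to[0,1]$ whose degree $\deg_W(x)=\int W(x,y)\,d\lambda(y)$ is positive almost everywhere. It is a chain with $P(x,dy)=W(x,y)\lambda(dy)/\deg_W(x)$, and with $P(x,\cdot)=\lambda$ on the exceptional null set. Its *degree law* is $(\deg_W)_\#\lambda$. Any $(X,\lambda)$ is a measure-preserving image of $[0,1]$, and pulling back changes neither the degree law nor $\Gamma$. Allowing a general $X$ therefore adds nothing to the graphon-signals on $[0,1]$.

After identifying points at distance zero, a class of chains is isometric to its set of mean-DIDMs. Its *completion* is the closure of that set in $\mathcal P(H_L)$, and is compact.

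## 4 Coherent mean-IDMs and reversible measures

**Coherence.** Put $K_0=H_0$, $K_1=H_1$, and
$$K_{t+1}=\{(y,\mu)\in K_t\times\mathcal P(K_t):p_\#\mu=\mu_y\}\qquad(t\ge1).$$
Each $K_t$ is closed in $H_t$. For $t\ge1$, the map
$$K_t\longrightarrow B_r^d\times\mathcal P(K_{t-1}),\qquad z\longmapsto(\mathrm{at}(z),\mu_z) \tag{2}$$
is a homeomorphism. For $t=1$ it is the identity. For $t\ge2$, the only preimage of $(b,\mu)$ is $(y,\mu)$, where $y\in K_{t-1}$ corresponds inductively to $(b,p_\#\mu)$. So it is a continuous bijection of compact spaces.

**Proposition 4.1.** *The mean-DIDMs of attributed chains are exactly the elements of $\mathcal P(K_L)$.*

*Proof.* The identity $p\gamma_{t+1}=\gamma_t$ shows inductively that $\gamma_t$ takes values in $K_t$.

For the converse, define the *canonical chain* on $X=X_0\sqcup\dots\sqcup X_L$, where $X_i=K_{L-i}$ and $f=\mathrm{at}$. For $z\in X_i$ with $i<L$, let $P(z,\cdot)=\mu_z$, viewed as a measure on $X_{i+1}$. Let the points of $X_L$ be absorbing. We claim that $\gamma_t(z)=p^{s-t}z$ for $z\in K_s$ and $t\le s$. This holds for $t=0$, and for $t<s$ induction and coherence give
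$$\gamma_{t+1}(z)=\big(p^{s-t}z,\ p^{s-1-t}_\#\mu_z\big)=p^{s-t-1}z .$$
Thus $\gamma_L$ is the identity on $X_0$, and any initial law on $X_0$ is its own mean-DIDM. ∎

**Two comparison lemmas.** The first says that a labeling which nearly satisfies the mean-IDM recursion is near the true states.

**Lemma 4.2.** *In an attributed chain, let $\zeta:X\to K_L$ be Borel with $\mathrm{at}\circ\zeta=f$, and put*
$$\mathrm{err}(x)=W_1\big((p\zeta)_\#P(x,\cdot),\ \mu_{\zeta(x)}\big).$$
*Then $d_L(\gamma_L,\zeta)\le\sum_{t=0}^{L-1}(I+P)^t\,\mathrm{err}$ pointwise.*

*Proof.* Let $\zeta_t=p^{L-t}\zeta$ and $D_t=d_t(\gamma_t,\zeta_t)$, so that $D_0=0$. For $t<L$, coherence gives $\mu_{\zeta_{t+1}(x)}=p_\#^{L-1-t}\mu_{\zeta(x)}$. This measure is therefore within $\mathrm{err}(x)$ of $(\zeta_t)_\#P(x,\cdot)$, which is within $PD_t(x)$ of $(\gamma_t)_\#P(x,\cdot)$. Hence $D_{t+1}\le(I+P)D_t+\mathrm{err}$, and we iterate. ∎

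**Lemma 4.3.** *For two attributed chains, let $(Y_k,Y_k')$ be a Markov chain started at $(x,x')$ whose kernel $\Pi$ couples $P$ and $P'$. Then*
$$d_L\big(\gamma_L(x),\gamma'_L(x')\big)\le\sum_{k=0}^L\binom Lk\,\mathbb E\|f(Y_k)-f'(Y'_k)\|,$$
*with equality if $P'$ is deterministic.*

*Proof.* The functions $D_t(x,x')=d_t(\gamma_t(x),\gamma'_t(x'))$ satisfy $D_{t+1}\le(I+\Pi)D_t$. Equality holds when $P'$ is deterministic, because a measure has only one coupling with a Dirac mass. Now expand $(I+\Pi)^L$. ∎

**Reversibility.** For a finite measure $m$ on $K_L$, define its edge measure on $K_{L-1}^2$ by
$$E_m=\int\delta_{pz}\otimes\mu_z\ dm(z).$$
We call $m$ *reversible* if $E_m$ is invariant under exchanging the two coordinates. The map $m\mapsto E_m$ is weakly continuous, so reversibility is a closed condition.

Suppose that a finite measure $M$ on a chain satisfies *detailed balance*, meaning that $M(dx)P(x,dy)$ is symmetric. Then $(\gamma_L)_\#M$ is reversible, since its edge measure is the image of $M(dx)P(x,dy)$ under $\gamma_{L-1}\times\gamma_{L-1}$. This applies to $M=\deg\cdot\lambda$ on every graph and graphon.

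## 5 Compactness of graphon domains

To show that our degree condition is necessary, we need a convenient graphon with a prescribed degree law.

**Lemma 5.1.** *Every degree law $\rho$ is the degree law of a graphon $U$ on $[0,1]$ satisfying $(1-y)\,U(x,y)\le\deg_U(x)$ almost everywhere.*

*Proof.* Average a graphon with degree law $\rho$ over the $N\times N$ grid. Permute rows and columns simultaneously so that the row means are nondecreasing, and let $g_N$ be the step function of these means. The averaged degree functions converge in $L^1$, so the law of $g_N$ tends to $\rho$. Since $g_N$ is nondecreasing, it converges in $L^1$ to the quantile function $g$ of $\rho$.

Among the symmetric matrices with entries in $[0,1]$ and these row means, let $U^N$ have least Frobenius norm. All constraints are linear, so Lagrange multipliers exist. That is, for some $\theta\in\mathbb R^N$, the matrix $U^N$ minimizes
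$$\sum_{i,j}\Big(\tfrac12U_{ij}^2-(\theta_i+\theta_j)U_{ij}\Big)$$
over all symmetric matrices with entries in $[0,1]$. Hence $U^N_{ij}$ is the point of $[0,1]$ nearest to $\theta_i+\theta_j$.

Any two rows are therefore comparable entrywise. Since the row means are nondecreasing, $U^N_{ij}$ is nondecreasing in $i$, and by symmetry also in $j$. The corresponding step graphon satisfies
$$(1-y)\,U^N(x,y)\le\int_y^1U^N(x,y')\,dy'\le g_N(x).$$
A weak\* limit point $U$ in $L^\infty([0,1]^2)$ is a graphon with degree function $g$, and it satisfies the limiting inequality. ∎

Let $\mathcal D_+$ be the set of degree laws of graphon-signals, with the weak topology. For $\mathcal D\subseteq\mathcal D_+$, let $\mathcal W(\mathcal D)$ be the set of mean-DIDMs of all graphon-signals whose degree law lies in $\mathcal D$.

**Theorem 5.2.** *The following are equivalent.*

1. *$\sup_{\rho\in\mathcal D}\rho([0,t])\to0$ as $t\downarrow0$.*
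2. *Every point in the closure of $\mathcal W(\mathcal D)$ is the mean-DIDM of a graphon-signal.*

*If $\mathcal D$ is closed in $\mathcal D_+$, both are equivalent to compactness of $\mathcal W(\mathcal D)$.*

*Proof.* **Sufficiency.** Assume (1). Let $(W_n,f_n)$ have degree laws $\rho_n\in\mathcal D$ and mean-DIDMs tending to $\Gamma$. Map each node to $Y=K_L\times[0,1]$ by $\xi_n=(\gamma_L,\deg_{W_n})$, and put
$$\Lambda_n=(\xi_n)_\#\lambda,\qquad Q_n=(\xi_n\times\xi_n)_\#(W_n\cdot\lambda\otimes\lambda).$$
The measure $Q_n$ is symmetric and at most $\Lambda_n\otimes\Lambda_n$. For $u\in C(Y)$ and $v\in C(K_{L-1})$,
$$\int u(z,t)\,v(pz')\,dQ_n\big((z,t),(z',t')\big)=\int u(z,t)\,t\Big(\int v\,d\mu_z\Big)d\Lambda_n(z,t). \tag{3}$$

Along a subsequence, $\Lambda_n\to\Lambda$ and $Q_n\to Q$. Symmetry, domination and (3) pass to the limit. Thus $Q=W\cdot\Lambda\otimes\Lambda$ for a symmetric $W:Y^2\to[0,1]$. Applying (3) to a countable dense set of functions $v$, we find for $\Lambda$-almost every $(z,t)$ that
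$$\int W\big((z,t),(z',t')\big)\,v(pz')\,d\Lambda(z',t')=t\int v\,d\mu_z\qquad\text{for all }v\in C(K_{L-1}). \tag{4}$$
Taking $v=1$ gives $\deg_W(z,t)=t$. So the degree law of $W$ is $\rho=\lim\rho_n$. For every $t>0$ we have $\rho(\{0\})\le\liminf\rho_n([0,t))$, and hence $\rho(\{0\})=0$ by (1).

Set $f(z,t)=\mathrm{at}(z)$ and $\zeta(z,t)=z$. By (4), the error in Lemma 4.2 vanishes almost everywhere. Each $P(y,\cdot)$ is absolutely continuous with respect to $\Lambda$, so the lemma gives $\gamma_L=\zeta$ almost everywhere. Therefore $\Gamma(W,f)=\Gamma$, which proves (2). If $\mathcal D$ is closed in $\mathcal D_+$, then also $\rho\in\mathcal D$, so $\mathcal W(\mathcal D)$ is closed and hence compact.

**Necessity.** Compactness implies (2), so it remains to show that (2) implies (1). If (1) fails, there are $s>0$, $t_n\downarrow0$ and $\rho_n\in\mathcal D$ with $\rho_n([0,t_n^2])\ge s$. Let $U_n$ be given by Lemma 5.1 for $\rho_n$. Write $|u|$ for the distance to $0$ in $\mathbb T=\mathbb R/\mathbb Z$. On $[0,1]\times\mathbb T$ define
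$$W_n\big((x,u),(y,v)\big)=\mathbf 1\{|u-v|\le U_n(x,y)/2\},\qquad f_n(x,u)=\begin{cases}|u|\,\mathbf a,&x\le1-t_n,\\-\mathbf a,&x>1-t_n.\end{cases}$$
The degree of $(x,u)$ is $\deg_{U_n}(x)$, so $\Gamma_n=\Gamma(W_n,f_n)$ lies in $\mathcal W(\mathcal D)$. Pass to a subsequence with $\Gamma_n\to\Gamma$. The attribute law $\mathrm{at}_\#\Gamma$ is uniform on a segment and has no atoms.

The points $x\le1-t_n$ with $\deg_{U_n}(x)\le t_n^2$ have measure at least $s-t_n$. For almost every such $x$, we have $U_n(x,y)\le t_n$ for almost every $y\le1-t_n$. So almost every neighbor of $(x,u)$ has attribute $-\mathbf a$ or attribute within $rt_n$ of $f_n(x,u)$. The continuous function
$$\omega(z)=\int\min\big\{\|\mathrm{at}(b)-\mathrm{at}(z)\|,\ \|\mathrm{at}(b)+\mathbf a\|\big\}\,d\mu_z(b)$$
therefore satisfies $\Gamma_n\{\omega\le rt_n\}\ge s-t_n$. The portmanteau theorem gives $\Gamma\{\omega\le\epsilon\}\ge s$ for all $\epsilon>0$, and hence $\Gamma\{\omega=0\}\ge s$.

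When $\omega(z)=0$, the measure $\mathrm{at}_\#\mu_z$ is supported on at most two points. If $\Gamma$ came from a graphon-signal, then $\mathrm{at}_\#\mu_z$ would be absolutely continuous with respect to $\mathrm{at}_\#\Gamma$, and thus atomless, for $\Gamma$-almost every $z$. So (2) fails. ∎

The compactness theorem of [1] is the case $\mathcal D=\{\rho\in\mathcal D_+:\rho([\alpha,1])=1\}$. Theorem 5.2 also covers every constraint $\int\Phi(\deg_W)\,d\lambda\le C$ in which $\Phi\ge0$ is lower semicontinuous and $\Phi(t)\to\infty$ as $t\downarrow0$, however slowly. It also shows that the space of all graphon-signals is not compact.

## 6 Completion of finite graphs

**Wiring.** Call $k\in\mathbb N$ *admissible* for $z\in K_L$ if $k\mu_z$ is a sum of $k$ unit Dirac masses, not necessarily distinct. Declare $\infty$ admissible for every $z$. The admissible pairs form a compact set $\mathcal A\subseteq K_L\times\overline{\mathbb N}$. Every node $v$ of a graph satisfies $(\gamma_L(v),\deg v)\in\mathcal A$.

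Let $\eta_k$ be the supremum, over $\mu\in\mathcal P(K_{L-1})$, of the expected $W_1$ distance between $\mu$ and the empirical measure of $k$ independent samples. A partition into $N$ cells of diameter at most $\epsilon$ gives $\eta_k\le\epsilon+\operatorname{diam}(K_{L-1})\sqrt{N/k}$. Hence $\eta_k\to0$. Put $\eta(z,k)=0$ for admissible pairs and $\eta(z,k)=\eta_k$ otherwise.

For a law $\Sigma$ of pairs $(z,k)$ with $\int k\,d\Sigma<\infty$, let $\Sigma^1$ be its first marginal and define
$$m_\Sigma(A)=\int k\,\mathbf 1_A(z)\,d\Sigma(z,k).$$
For $\varphi:\mathbb N\to[0,\infty]$ and a graph $G$, let $\langle\varphi\rangle_G$ be the average of $\varphi(\deg v)$ over the nodes.

**Lemma 6.1.** *Let $\Sigma\in\mathcal P(K_L\times\mathbb N)$ satisfy $\int k\,d\Sigma<\infty$ and $k\ge k_0\ge1$ almost surely, and let $m_\Sigma$ be reversible. For every $\varphi:\mathbb N\to[0,\infty]$ there are bipartite graphs $G_n$, with degrees in the support of the law of $k$, such that*
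$$\langle\varphi\rangle_{G_n}\to\int\varphi(k)\,d\Sigma,\qquad\limsup_nW_1\big(\Gamma(G_n),\Sigma^1\big)\le\frac{2^L}{k_0}\int k\,\eta(z,k)\,d\Sigma .$$

*Proof.* Draw independent pairs $(z_i,k_i)$ from $\Sigma$, each with a list $b_{i1},\dots,b_{ik_i}\in K_{L-1}$. For an admissible pair, list the Dirac masses of $k_i\mu_{z_i}$ in a fixed Borel linear order. For any other pair, take independent samples from $\mu_{z_i}$. In both cases the conditional mean of $\sum_j\delta_{b_{ij}}$ is $k_i\mu_{z_i}$. The conditional mean of $e_i=W_1(k_i^{-1}\sum_j\delta_{b_{ij}},\mu_{z_i})$ is at most $\eta(z_i,k_i)$.

By the strong law of large numbers, we can fix an outcome for which
$$\frac1n\sum_{i\le n}\delta_{z_i}\to\Sigma^1,\qquad\frac1n\sum_{i\le n}\varphi(k_i)\to\int\varphi\,d\Sigma,\qquad\lim_n\frac1n\sum_{i\le n}k_ie_i\le\int k\,\eta\,d\Sigma,$$
and
$$\frac1n\sum_{i\le n}\sum_{j\le k_i}\delta_{(pz_i,\,b_{ij})}\to E_{m_\Sigma}.$$
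The last limit is symmetric. After normalization, the last empirical measure is therefore at $W_1$ distance $o(1)$ from its reflection. By Birkhoff's theorem, an optimal plan between the two is given by a permutation $(i,j)\mapsto(i',j')$ of the $O(n)$ index pairs. Its total cost is
$$T_n=\sum_{(i,j)}\big(d_{L-1}(b_{ij},pz_{i'})+d_{L-1}(pz_i,b_{i'j'})\big)=o(n).$$

Form a bipartite multigraph on nodes $i^+,i^-$, for $i\le n$, by adding an edge $i^+(i')^-$ for each $(i,j)$. Both $i^+$ and $i^-$ have degree $k_i$. Give them the label $\zeta=z_i$ and the attribute $\mathrm{at}(z_i)$. The matching pairs the neighbors of each node with the entries of its list. So the error in Lemma 4.2 satisfies
$$\sum_v\deg(v)\,\mathrm{err}(v)\le2\sum_{i\le n}k_ie_i+T_n .$$
The degree measure is $P$-invariant and $\deg(v)\ge k_0$. Lemma 4.2 therefore gives
$$\frac1{2n}\sum_vd_L(\gamma_L(v),\zeta(v))\le\frac{2^L}{2nk_0}\sum_v\deg(v)\,\mathrm{err}(v).$$
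This proves the assertions for multigraphs.

To obtain a simple graph, let $N$ be the largest edge multiplicity and replace each node $v$ by $\{v\}\times\mathbb Z_N$. If $i^+$ and $l^-$ are joined by $q$ edges, join $(i^+,s)$ to $(l^-,s+j)$ for all $s\in\mathbb Z_N$ and $0\le j<q$. Each copy of $v$ has the degree of $v$ and, by induction on the depth, the same mean-IDMs. ∎

**Layering.** The next lemma moves an arbitrary measure slightly so that a reversible measure dominates it. Recall the numbers $c_i$ from (1).

**Lemma 6.2.** *Let $\nu$ be a finite measure on $K_L$, let $w_0=1$, and let $w_1,\dots,w_{L-1}>0$. There are a Borel map $T:K_L\to K_L$ and a reversible measure $m\ge T_\#\nu$ such that*
$$\|m\|=2\|\nu\|\sum_{i=0}^{L-1}w_i,\qquad\sup_zd_L(z,Tz)\le2r\sum_{i=1}^{L-1}c_i\,\frac{w_{i-1}}{w_i}.$$
*Every degree admissible for $z$ is admissible for $Tz$.*

*Proof.* Use the canonical chain of Proposition 4.1. Put $\nu_0=\nu$ on $X_0$. For $i<L$, put $\nu_{i+1}=\nu_iP$ and $Q_i(dx,dy)=\nu_i(dx)P(x,dy)$. Disintegrate $Q_i(dx,dy)=\nu_{i+1}(dy)P^*(y,dx)$, where $P^*$ is a Markov kernel from $X_{i+1}$ to $X_i$.

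Set $w_{-1}=w_L=0$ and $q_i=w_{i-1}/(w_{i-1}+w_i)$, so that $q_0=0$ and $q_L=1$. Define
$$\widetilde P=(1-q_i)P+q_iP^*\ \text{ on }X_i,\qquad M=\sum_{i=0}^L(w_{i-1}+w_i)\,\nu_i .$$
Then $M(dx)\widetilde P(x,dy)=\sum_{i<L}w_i(Q_i+Q_i^{\top})$, where $\top$ exchanges coordinates. So $M$ satisfies detailed balance for $\widetilde P$.

Let $\widetilde\gamma_t$ be the mean-IDMs for $\widetilde P$. Put $T=\widetilde\gamma_L|_{X_0}$ and $m=(\widetilde\gamma_L)_\#M$. The measure $m$ is reversible, dominates $T_\#\nu$, and has the stated mass. Since $q_0=0$, we have $\mu_{Tz}=(\widetilde\gamma_{L-1})_\#\mu_z$, so $T$ preserves admissibility.

Start both chains at $z\in X_0$. Whenever they are at the same point of $X_i$, let them take the same $P$-step with probability $1-q_i$, and independent $P$- and $P^*$-steps otherwise. At distinct points let them move independently. They differ at time $k\le L$ with probability at most $\sum_{i<k}q_i$. Lemma 4.3 gives
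$$d_L(z,Tz)\le2r\sum_{k=0}^L\binom Lk\sum_{i<k}q_i=2r\sum_{i=1}^{L-1}c_iq_i,$$
and $q_i\le w_{i-1}/w_i$. ∎

**The completions.** For $R\ge1$, let $\mathcal G_R$ be the class of graphs whose average degree is at most $R$ times their minimum degree. Define
$$\mathcal R_R=\{\Gamma\in\mathcal P(K_L):\ \Gamma\le m\text{ for some reversible }m\text{ with }\|m\|\le R\}.$$

**Theorem 6.3.** *The completion of the class of all graphs is $\mathcal P(K_L)$, the space of mean-DIDMs of all attributed chains. The completion of $\mathcal G_R$ is $\mathcal R_R$. In both cases bipartite graphs are dense.*

*Proof.* The set $\mathcal R_R$ is closed, by weak compactness and closedness of reversibility. For $G\in\mathcal G_R$, the measure $m=(\gamma_L)_\#(\deg\cdot\lambda)/\deg_{\min}$ shows that $\Gamma(G)\in\mathcal R_R$.

Conversely, let $m$ witness $\Gamma\in\mathcal R_R$, and put $\beta=m-\Gamma$. For $N\in\mathbb N$ define
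$$\Sigma_N=Z_N^{-1}\big(\Gamma\otimes\delta_N+N^{-1}\beta\otimes\delta_{N^2}\big),\qquad Z_N=1+\|\beta\|/N .$$
Then $m_{\Sigma_N}=Nm/Z_N$ is reversible, and $\Sigma_N^1\to\Gamma$. Apply Lemma 6.1 with $k_0=N$ and $\varphi(k)=k$. The resulting graphs have minimum degree at least $N$ and average degree tending to $N\|m\|/Z_N$. If $\beta\ne0$, this limit is less than $NR$. If $\beta=0$, the graphs are regular. In either case they eventually lie in $\mathcal G_R$. The upper limit of their distance from $\Sigma_N^1$ is at most $2^LR\max\{\eta_N,\eta_{N^2}\}$, which tends to zero as $N\to\infty$. This proves the second assertion.

For the first, apply Lemma 6.2 to any $\Gamma\in\mathcal P(K_L)$ with rapidly increasing weights. Then $T_\#\Gamma$ lies in some $\mathcal R_R$ and is as close to $\Gamma$ as we wish. Proposition 4.1 gives the reverse inclusion. ∎

The set $\mathcal R_R$ contains every graph of average degree at most $R$. It also contains the domain of [1] with $\alpha=1/R$, as the measure $(\gamma_L)_\#(\deg_W\cdot\lambda)/\alpha$ shows.

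## 7 Bounded degree ratio

We now measure how much degree heterogeneity an undirected graph needs in order to imitate an arbitrary chain. Let
$$\varepsilon_L(R)=\sup_{\Gamma\in\mathcal P(K_L)}\ \inf_{G\in\mathcal G_R}W_1(\Gamma,\Gamma(G)).$$
By Theorem 6.3, this is the Hausdorff distance between $\mathcal R_R$ and $\mathcal P(K_L)$.

The extremal example is a directed path. Choose signs $\sigma_k$, $k\ge0$, with $\sigma_{k+2}=-\sigma_k$ and $\sigma_L=-\sigma_{L-1}$. Let $z^*\in K_L$ be the state of node $0$ in the deterministic chain $0\to1\to2\to\cdots$ with attributes $\sigma_k\mathbf a$.

**Theorem 7.1.** *We have $\varepsilon_1(R)=0$ for $R\ge2$. For every $L\ge2$ and $d\ge1$,*
$$\lim_{R\to\infty}R^{1/(L-1)}\,\varepsilon_L(R)=2r\kappa_L .$$
*The same limit holds with $\operatorname{dist}(\delta_{z^*},\mathcal R_R)$ in place of $\varepsilon_L(R)$.*

*Proof.* **Upper bound.** For $L=1$, Lemma 6.2 applied to a probability measure gives $T=\mathrm{id}$ and $\|m\|=2$. For $L\ge2$ and $R>2$, choose $s>0$ so that the weights $w_i=c_1\cdots c_i\,s^{-i}$ satisfy $2\sum_{i<L}w_i=R$. Lemma 6.2 gives $\varepsilon_L(R)\le2r(L-1)s$. As $R\to\infty$, we have $s\to0$ and $R\sim2c_1\cdots c_{L-1}s^{-(L-1)}$. This is the required upper bound.

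**Reduction to two attributes.** Let $G\in\mathcal G_R$ have node set $V$, and let $(Y_k)$ be its random walk from a uniform node. The equality case of Lemma 4.3 gives
$$W_1(\Gamma(G),\delta_{z^*})=\sum_{k=0}^L\binom Lk\,\mathbb E\|f(Y_k)-\sigma_k\mathbf a\|. \tag{5}$$
With $\chi(v)=\langle f(v),\mathbf a\rangle/r^2$, we have $\|f(v)-\sigma_k\mathbf a\|\ge r(1-\sigma_k\chi(v))$. The resulting lower bound for (5) is affine in $\chi\in[-1,1]^V$, so it is minimized by some $\chi\in\{\pm1\}^V$. For this minimizer put $A_k=\{\chi=\sigma_k\}$. Then
$$W_1(\Gamma(G),\delta_{z^*})\ge2r\Delta,\qquad\Delta=\sum_{k=0}^L\binom Lk\,\mathbb P(Y_k\notin A_k).$$
By the choice of signs, $A_{k+2}=V\setminus A_k$ and $A_{L-1}\cap A_L=\varnothing$.

**The cost of backtracking.** Fix $\theta\in(0,1)$. For $0\le i\le L$, let
$$U_i=\big\{v:\ \mathbb P_v(Y_j\in A_{i+j}\text{ for }0\le j\le L-i)\ge1-\theta\big\}\subseteq A_i,$$
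where $\mathbb P_v$ refers to the walk started at $v$. The Markov property gives $\theta\,\mathbb P(Y_i\notin U_i)\le\Delta$. So the event $S=\{Y_i\in U_i\text{ for }0\le i\le L\}$ satisfies
$$\mathbb P(S)\ge1-(L+1)\Delta/\theta. \tag{6}$$

For $1\le i\le L-1$, put $b_i(v)=P(v,U_{i-1})$ and
$$F_i=\{Y_j\in U_j\text{ for }j\le i,\ \ Y_{i+1}\in U_{i-1}\}.$$
These events are disjoint because $U_{i-1}\cap U_{i+1}=\varnothing$. By the Markov property, $\mathbb P(F_i)\ge\mathbb E[\mathbf 1_S\,b_i(Y_i)]$.

Given $F_i$, with probability at least $1-\theta$ we have $Y_k\in A_{k-2}=V\setminus A_k$ for all $i<k\le L$. Such a trajectory contributes at least $c_i$ to $\sum_k\binom Lk\mathbf 1\{Y_k\notin A_k\}$. Put $Z=\prod_{i=1}^{L-1}b_i(Y_i)$. The arithmetic–geometric mean inequality gives
$$\Delta\ge(1-\theta)\,\mathbb E\Big[\mathbf 1_S\sum_{i=1}^{L-1}c_ib_i(Y_i)\Big]\ge(1-\theta)(L-1)(c_1\cdots c_{L-1})^{\frac1{L-1}}\ \mathbb E\big[\mathbf 1_SZ^{\frac1{L-1}}\big]. \tag{7}$$

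**Time reversal.** On $S$ we have $Z>0$, since $Y_{i-1}\in U_{i-1}$ is a neighbor of $Y_i$. The measure $M(v)=\deg(v)/(|V|\deg_{\min})$ dominates the uniform law and satisfies detailed balance. Summing over walks $v_0,\dots,v_L$ with $v_i\in U_i$ and reversing each of them, we obtain
$$\mathbb E[\mathbf 1_S/Z]\le\sum M(v_L)P(v_L,v_{L-1})\prod_{i=1}^{L-1}\frac{P(v_i,v_{i-1})}{b_i(v_i)} .$$
Sum out $v_0,v_1,\dots,v_{L-2}$ in this order. By the definition of $b_i$, each sum contributes a factor at most $1$. What remains is the number of edges between the disjoint sets $U_L$ and $U_{L-1}$, divided by $|V|\deg_{\min}$. Hence $\mathbb E[\mathbf 1_S/Z]\le R/2$.

Hölder's inequality now gives
$$\mathbb P(S)\le\mathbb E\big[\mathbf 1_SZ^{\frac1{L-1}}\big]^{\frac{L-1}L}\,(R/2)^{\frac1L}.$$
Write $\Delta_0=\kappa_LR^{-1/(L-1)}$. Combining the last inequality with (7), and using $L/(L-1)\le2$, yields
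$$\Delta\ge(1-\theta)\,\mathbb P(S)^2\,\Delta_0 .$$

Let $R$ be so large that $(2L+3)\sqrt{\Delta_0}<1$, and take $\theta=\sqrt{\Delta_0}$. Either $\Delta\ge\Delta_0$, or (6) gives $\mathbb P(S)\ge1-(L+1)\sqrt{\Delta_0}$. In both cases $\Delta\ge(1-(2L+3)\sqrt{\Delta_0})\Delta_0$. Since $G\in\mathcal G_R$ was arbitrary,
$$\varepsilon_L(R)\ge\operatorname{dist}(\delta_{z^*},\mathcal R_R)\ge2r\big(1-(2L+3)\sqrt{\Delta_0}\big)\Delta_0 .$$
This matches the upper bound. ∎

## 8 The sparse regime

Let $\varphi:\mathbb N\to[0,\infty]$ be arbitrary; we assume neither monotonicity nor convexity. Put
$$\varphi(\infty)=\liminf_{k\to\infty}\varphi(k),\qquad\tau=\liminf_{k\to\infty}\frac{\varphi(k)}k .$$
This extends $\varphi$ to a lower semicontinuous function on $\overline{\mathbb N}$. The number $\tau$ is the cost of one half-edge at a hub. For $\Gamma\in\mathcal P(K_L)$, the least budget needed to approach $\Gamma$ is
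$$J_\varphi(\Gamma)=\lim_{\epsilon\downarrow0}\ \inf\{\langle\varphi\rangle_G:\ W_1(\Gamma(G),\Gamma)<\epsilon\}.$$
By construction $J_\varphi$ is lower semicontinuous. A *degree assignment* for $\Gamma$ is a law $\Sigma\in\mathcal P(\mathcal A)$ whose first marginal is $\Gamma$. We use the conventions $\infty\cdot0=0$ and $\min\varnothing=\infty$.

**Theorem 8.1.** *Let $\Gamma\in\mathcal P(K_L)$.*

1. *If $\tau=0$, then $J_\varphi(\Gamma)$ is the minimum of $\int\varphi(k)\,d\Sigma$ over all degree assignments $\Sigma$ for $\Gamma$.*
2. *If $0<\tau\le\infty$, then*
$$J_\varphi(\Gamma)=\min\Big\{\int\varphi(k)\,d\Sigma+\tau\|\beta\|\ :\ m_\Sigma+\beta\text{ is reversible}\Big\},$$
*where $\Sigma$ ranges over degree assignments for $\Gamma$ with $\int k\,d\Sigma<\infty$, and $\beta$ over finite measures on $K_L$.*

*For every finite $D>\inf_k\varphi(k)$, the completion of $\{G:\langle\varphi\rangle_G\le D\}$ is $\{\Gamma:J_\varphi(\Gamma)\le D\}$.*

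*Proof.* **Lower bounds.** Suppose $J=J_\varphi(\Gamma)$ is finite. Choose graphs with $\Gamma(G_n)\to\Gamma$ and $\langle\varphi\rangle_{G_n}\to J$. Let $\Sigma_n\in\mathcal P(\mathcal A)$ be the law of $(\gamma_L(v),\deg v)$ for a uniform node of $G_n$. A subsequence converges to a degree assignment $\Sigma$ for $\Gamma$, and lower semicontinuity gives $\int\varphi\,d\Sigma\le J$. This is the lower bound in case (1).

In case (2), fix $0<\tau'<\tau$. Then $\varphi(k)\ge\tau'k$ for large $k$, so the average degrees $\|m_{\Sigma_n}\|$ are bounded. It follows that $\int k\,d\Sigma<\infty$, and that along a further subsequence $m_{\Sigma_n}$ converges to a reversible measure $m$. For each $N$, the function $k\mathbf 1_{k\le N}$ is continuous on $\overline{\mathbb N}$. Hence, for continuous $u\ge0$,
$$\int u\,dm\ge\int u(z)\,k\,\mathbf 1_{k\le N}\,d\Sigma .$$
Letting $N\to\infty$ shows that $\beta=m-m_\Sigma$ is nonnegative. Moreover,
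$$\lim_n\int_{k>N}k\,d\Sigma_n=\|m\|-\int_{k\le N}k\,d\Sigma\ge\|\beta\|.$$
Splitting $\langle\varphi\rangle_{G_n}$ at a large $N$ therefore gives $J\ge\int_{k\le N}\varphi\,d\Sigma+\tau'\|\beta\|$. Let $N\to\infty$ and then $\tau'\uparrow\tau$. We have found a feasible pair of cost at most $J$.

**Realizing the hubs.** We claim that, for every value of $\tau\in[0,\infty]$,
$$J_\varphi(\Gamma)\le\int\varphi\,d\Sigma+\tau\|\beta\| \tag{8}$$
whenever $\Sigma$ is a degree assignment for $\Gamma$ of finite mean and $m_\Sigma+\beta$ is reversible.

For $\beta=0$ this is Lemma 6.1, whose error term vanishes on admissible pairs. For $\beta\neq0$ we may assume $\tau<\infty$. Let $N\to\infty$ along integers with $\varphi(N)/N\to\tau$, and put
$$\Sigma_N=\frac{\Sigma+N^{-1}\beta\otimes\delta_N}{1+\|\beta\|/N}.$$
The measure $m_{\Sigma_N}$ is a multiple of $m_\Sigma+\beta$, and $\Sigma_N^1\to\Gamma$. Lemma 6.1 with $k_0=1$ gives graphs whose limiting error is at most $2^L\|\beta\|\eta_N$ and whose limiting cost is at most $\int\varphi\,d\Sigma+\|\beta\|\varphi(N)/N$. This proves (8), and completes case (2).

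**Removing reversibility when $\tau=0$.** Let $\Sigma$ be a degree assignment for $\Gamma$ with $\int\varphi\,d\Sigma<\infty$. We must show that $J_\varphi(\Gamma)\le\int\varphi\,d\Sigma$.

Almost surely, empirical measures of $\Sigma$ converge to $\Sigma$ and their $\varphi$-integrals converge to $\int\varphi\,d\Sigma$. By lower semicontinuity of $J_\varphi$, we may thus assume that $\Sigma$ has finite support. Each atom $(z,\infty)$ is a limit of admissible pairs $(z_j,k_j)$ with $k_j$ finite and $\varphi(k_j)\to\varphi(\infty)$. To obtain them, approximate $\mu_z$ by $k_j$-point empirical measures and use the homeomorphism (2). We may therefore also assume that all degrees in $\Sigma$ are finite.

Apply Lemma 6.2 to $\nu=m_\Sigma$, with weights for which $\sup_zd_L(z,Tz)\le\epsilon$. Since $T$ preserves admissibility, $\Sigma'=(T\times\mathrm{id})_\#\Sigma$ is a degree assignment for $T_\#\Gamma$ with the same cost. The measure $m_{\Sigma'}=T_\#\nu$ is dominated by a finite reversible measure. Hence (8), with $\tau=0$, gives $J_\varphi(T_\#\Gamma)\le\int\varphi\,d\Sigma$. Letting $\epsilon\to0$ completes case (1).

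**Sublevel sets.** Every limit of graphs of cost at most $D$ has $J_\varphi\le D$. Conversely, let $J_\varphi(\Gamma)\le D$ and take $G_n$ as in the first step. Choose a regular graph $G_*$ with $\langle\varphi\rangle_{G_*}<D$. For rational $s\in(0,1)$, form a disjoint union of copies of $G_n$ and $G_*$ in which the copies of $G_*$ contain a fraction $s$ of the nodes. These graphs eventually have cost less than $D$, and their mean-DIDMs tend to $(1-s)\Gamma+s\Gamma(G_*)$. Now let $s\to0$. ∎

**The transition at the first moment.** Let $\ell(z)\in\overline{\mathbb N}$ be the least admissible degree of $z$. This is a lower semicontinuous function of $z$.

**Corollary 8.2.** *For $\varphi(k)=k^s$,*
$$J_\varphi(\Gamma)=\begin{cases}\displaystyle\int\ell^s\,d\Gamma,&0<s<1,\\[2mm]\min\{\|m\|:\ m\text{ is reversible and }m\ge\ell\cdot\Gamma\},&s=1,\\[1mm]\displaystyle\min\Big\{\int k^s\,d\Sigma:\ m_\Sigma\text{ is reversible}\Big\},&s>1,\end{cases}$$
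*where $\Sigma$ ranges over degree assignments for $\Gamma$ of finite mean.*

*Proof.* The three cases have $\tau=0$, $1$ and $\infty$. In the first, the choice $k=\ell(z)$ is optimal. In the second, the cost of a feasible pair is the mass of $m=m_\Sigma+\beta\ge\ell\cdot\Gamma$, and every such $m$ arises with $k=\ell(z)$. In the third, finite cost forces $\beta=0$. ∎

Two examples separate the regimes. First take growing stars whose leaves have attribute $\mathbf a$ and whose center has attribute $-\mathbf a$. They converge to $\delta_z$, where $z$ is the state of a leaf. This limit has cost at most $2$ for $s=1$. It has infinite cost for $s>1$, because no positive multiple of $\delta_z$ is reversible.

Next, for $L\ge2$, take the directed path $\delta_{z^*}$. It has cost $1$ for $s<1$, since $\ell(z^*)=1$. It has infinite cost for $s\ge1$, since by Theorem 7.1 it belongs to no $\mathcal R_R$.

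## 9 Separation and universal approximation

A depth-$L$ mean-MPNN has Lipschitz updates $\phi^{(t)}$, of arbitrary finite widths, and a Lipschitz scalar readout $\psi$. On an attributed chain it computes
$$\mathbf h^{(0)}=\phi^{(0)}\circ f,\qquad\mathbf h^{(t+1)}=\phi^{(t+1)}\big(\mathbf h^{(t)},P\mathbf h^{(t)}\big),$$
and outputs $\psi(\int\mathbf h^{(L)}d\lambda)$. As in [1], we have $\mathbf h^{(t)}=h_t\circ\gamma_t$, where $h_0=\phi^{(0)}$ and $h_{t+1}(z)=\phi^{(t+1)}(h_t(pz),\int h_t\,d\mu_z)$. Each $h_t$ is Lipschitz by induction. The network is therefore the Lipschitz function $\Gamma\mapsto\psi(\int h_L\,d\Gamma)$ on $\mathcal P(K_L)$.

The first part of the next corollary is the usual Stone–Weierstrass argument [1, 3, 5], applied to the domains found above. The other two parts use Theorems 6.3 and 7.1.

**Corollary 9.1.**

1. *Mean-MPNNs separate the points of $\mathcal P(K_L)$. A real function on a class of graphs is a uniform limit of depth-$L$ mean-MPNNs if and only if it is induced by a continuous function on the completion of the class.*
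2. *Every $F\in C(\mathcal P(K_L))$ has the same supremum norm on undirected graphs as on all attributed chains. If $F$ is $C$-Lipschitz, then*
$$\sup_{\mathbf X}|F(\Gamma(\mathbf X))|\le\sup_{G\in\mathcal G_R}|F(\Gamma(G))|+C\,\varepsilon_L(R).$$
3. *For $L\ge2$, this inequality is asymptotically attained as $R\to\infty$ by mean-MPNNs of width four.*

*Proof.* The scalar depth-$t$ features form an algebra containing the constants. Indeed, networks can be run in parallel, and multiplication on a bounded set extends to a Lipschitz map. For $t=0$ this algebra separates points. If it separates the points of $K_t$, then it is dense in $C(K_t)$, so its integrals separate $\mathcal P(K_t)$. The depth-$(t+1)$ features then separate the points of $K_{t+1}$. Consequently the network outputs form a separating algebra on $\mathcal P(K_L)$ that contains the constants. Stone–Weierstrass gives density on every compact subset. Conversely, a sequence of networks converging uniformly on a class also converges uniformly on its completion. This proves (1).

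Part (2) follows from Theorem 6.3 and the definition of $\varepsilon_L(R)$.

For (3), note that the signs $\sigma_j$ have period four. Use channels $j\in\mathbb Z_4$ with
$$\mathbf h_j^{(0)}=\|f-\sigma_j\mathbf a\|,\qquad\mathbf h_j^{(t+1)}=\mathbf h_j^{(t)}+P\,\mathbf h_{j+1}^{(t)} .$$
By Lemma 4.3, $\int\mathbf h_0^{(L)}d\lambda=W_1(\Gamma,\delta_{z^*})$ on every chain. Put $e_R=\operatorname{dist}(\delta_{z^*},\mathcal R_R)$ and read out
$$F(\Gamma)=\max\{0,\ e_R-W_1(\Gamma,\delta_{z^*})\}.$$
This network is $1$-Lipschitz on $\mathcal P(K_L)$ and vanishes on $\mathcal G_R$. On the directed path it equals $e_R$, and $e_R\sim\varepsilon_L(R)$ by Theorem 7.1. ∎

In particular, two mean-MPNNs that agree within $\epsilon$ on all simple undirected graphs also agree within $\epsilon$ on all weighted directed graphs with positive out-degrees.

## 10 Discussion and limitations

The degree floor serves two separate purposes. It keeps limits inside the class of graphons, for which the exact condition on degree laws is tightness. It also keeps limits dominated by a reversible measure, for which a bound on the ratio of average to minimum degree suffices. Neither property is needed to define the metric, and the sparse regime requires no change to it. The dynamic program of [1] applies as it stands to any graphs without isolated nodes.

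Our constructions give no useful bound on the number of nodes needed for a given accuracy, and they do not improve the known generalization rates. The asymptotics in Theorem 7.1 are for fixed $L$; we have not treated depths that grow with $R$. Finally, all our constraints concern degrees. The wiring step does not preserve planarity or the exclusion of a minor, so the completions of those classes would need a different argument.
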